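\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\sE}{\mathsf E}
\newcommand{\sT}{\mathsf T}
\newcommand{\sL}{\mathsf L}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Perimeter Law for Lossy Compression with\\ Perception and Classification Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Experiments show that the conflict between distortion, perception and classification fades as the compression rate grows. This paper asks how fast it fades and which property of the label sets its size. Firstly, for a source in $\R^n$ with a regular density and any finite-valued label $S=f(X)$, we determine the rate-distortion-perception-classification function up to $o(\sqrt D)$ as the mean-square error $D$ tends to zero, with perception and classification budgets of order $\sqrt D$. The rate needed beyond Shannon's function is $\sqrt{D/n}$, times the density-weighted perimeter of the decision boundary, times one universal function of the normalized budgets. In particular, a label can be preserved at extra rate $O(\sqrt D)$ if and only if its perimeter is finite. Secondly, we prove that perfect realism, which alone is free at this order, strictly raises every nonzero classification cost. For exact preservation of the label the increase exceeds $20\%$. Finally, we show that the costs of labels with different boundaries add, and that half-spaces are the cheapest binary labels of a standard Gaussian vector.
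\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{compressed} signal often has several uses. It should be close to the original, look like a genuine sample, and let a machine recognize its class. Blau and Michaeli \cite{BM} combined the first two requirements in the rate-distortion-perception function, and the information bottleneck (IB) \cite{IB} describes the third. Wang, Wu, Ma and Zhang \cite{WWMZ} joined all three in the rate-distortion-perception-classification (RDPC) function, which constrains the conditional entropy $H(S|\hat X)$ of a label $S$.

The closed forms in \cite{WWMZ} treat two constraints at a time, for a Bernoulli source with a binary symmetric label and for a jointly Gaussian scalar pair. In both models, the rate needed for distortion and classification together is the larger of the two separate rates. Nguyen, Nguyen and Bose developed these models for universal representations \cite{NNB1}, one-shot Bernoulli coding \cite{NNB2} and cross-domain compression \cite{NNB3}. Zhang \cite{Zhang} and Liyanaarachchi \emph{et al.} \cite{LAUY} constrain the error of a given classifier instead. In \cite{LAUY}, the rate for preserving a decision exactly is written as the entropy of the decision plus a conditional rate-distortion problem, which is evaluated on finite alphabets.

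For general densities, the classical tool is high-resolution analysis. The Shannon lower bound is asymptotically tight \cite{LZ94,Koch}, and the theory extends to locally quadratic distortions \cite{LZ99}. High-rate quantizers have also been designed for detection \cite{GH} and for computing functions \cite{MGV}. These results do not identify the cost of a class label in the RDPC function, since that cost lies in the remainder term of the Shannon lower bound.

\begin{table}[t]
\centering
\caption{Results on lossy compression with a classification constraint.}\label{tab}
\begin{tabular}{llll}
\toprule
Ref. & Source & Label & Result\\
\midrule
\cite{WWMZ} & Bernoulli, scalar Gaussian & binary symmetric, Gaussian & closed forms, two constraints\\
\cite{NNB1,NNB2,NNB3} & mainly Bernoulli, Gaussian & binary symmetric, Gaussian & universal and cross-domain versions\\
\cite{LAUY} & general & decision of a test & variational formula, finite examples\\
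This paper & regular densities on $\R^n$ & any finite-valued $f(X)$ & three constraints, up to $o(\sqrt D)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Motivations}
The experiments in \cite{WWMZ} use vector data and a label that is essentially a function of the data. They show distortion, perception and accuracy competing at moderate rates, and the competition almost disappearing at a very large rate \cite[Sec.~V-C]{WWMZ}. Neither solved model has a continuous source with a class label, so neither describes this disappearance. We therefore ask: \emph{how much rate does a label cost when the data are already reproduced accurately, and what makes one label more expensive than another?}

\subsection{Our Contributions}
Table~\ref{tab} places our results among earlier ones.
\begin{itemize}
\item We prove a perimeter law (Theorem~\ref{thm:main}). To order $\sqrt D$, the extra rate depends on the source and the label only through the weighted area of the decision boundary. No smoothness of the boundary is assumed, and infinite area is covered.
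\item We locate exactly where the universal tradeoff function vanishes, and prove that perfect realism strictly increases it everywhere else (Theorem~\ref{thm:psi}). We also bound its values for exact classification.
\item We deduce that the costs of several labels add, and we identify the cheapest labels of a Gaussian source (Corollaries~\ref{cor:add} and \ref{cor:iso}).
\end{itemize}

Recovering perimeter from a nonlocal functional is a familiar idea in analysis \cite{Ledoux,BBM,Davila}. Our strategy of blowing up at the boundary and inserting an optimal one-dimensional profile follows the calculus of variations \cite{FM,AB}. Boundary integrals also occur in semi-discrete entropic transport \cite{ANS}. Here the functional is itself an optimization over test channels, whose input law, and under perfect realism also output law, must be matched exactly. To our knowledge, no perimeter formula was known for the RDPC function or its special cases.

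Section~\ref{sec:form} sets up the problem. Section~\ref{sec:law} states the perimeter law and Section~\ref{sec:perc} examines perception. Section~\ref{sec:app} gives applications, and Sections~\ref{sec:disc} and \ref{sec:conc} close the paper. The theorems are proved in the appendices.

\textbf{Notations:} Logarithms are natural. We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$, $\varphi=\varphi_1$, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The binary entropy function is $H_b$. Lebesgue measure is $\Leb$ or $|\cdot|$, surface measure is $\mathcal H^{n-1}$, and $\Ball(z,r)$ is an open ball. The total variation norm is $\|\cdot\|$. The letter $B$ denotes a finite constant that may change between occurrences.

\section{Problem Formulation}\label{sec:form}
The source $X\in\R^n$ has a bounded, positive, continuously differentiable density $p$ with
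\begin{equation}\label{eq:ass}
\Ex|X|^2<\infty,\qquad |\nabla\log p(x)|\le B(1+|x|).
\end{equation}
Its differential entropy $h(X)$ and Fisher information $J(X)$ are then finite. Every finite mixture of nondegenerate Gaussians qualifies. The label is $S=f(X)$, where $f:\R^n\to\{1,\dots,K\}$ is Borel and not almost everywhere constant. Its classes are $A_s=f^{-1}(s)$.

With squared error and total variation, the RDPC function of \cite{WWMZ} is
\begin{align}
R(D,P,C)=\inf_{p_{\hat X|X}}\ &I(X;\hat X)\label{eq:rdpc}\\
\text{s.t.}\ \ &\Ex|X-\hat X|^2\le D,\qquad \tfrac12\|p_X-p_{\hat X}\|\le P,\qquad H(S|\hat X)\le C.\notag
\end{align}
A budget equal to $\infty$ removes the constraint. As noted in \cite{WWMZ}, the coding theorem of \cite{TW} gives \eqref{eq:rdpc} an operational meaning. Throughout, $D=n\sigma^2$.

\begin{definition}[Perimeter of a label]
If every class has locally finite perimeter, let $\partial^*A_s$ be its reduced boundary \cite{Maggi} and put
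\[
\Gamma=\bigcup_{s\ne t}\partial^*A_s\cap\partial^*A_t,\qquad \Per(f)=\int_\Gamma p\,d\mathcal H^{n-1}\in(0,\infty].
\]
Otherwise put $\Per(f)=\infty$.
\end{definition}
For a piecewise smooth decision boundary, this is the ordinary surface integral of $p$ over the boundary.

\emph{Connection with previous work:} Shannon's function is $R(D)=R(D,\infty,\infty)$. With the Shannon lower bound $R_L(D)=h(X)-\frac n2\log(2\pi eD/n)$, we have
\begin{equation}\label{eq:slb}
R_L(D)\le R(D)\le R(D,0,\infty)\le R_L(D)+O(\sigma^2).
\end{equation}
The last inequality is checked in Appendix~\ref{app:ach}. Thus perfect realism alone costs only $O(\sigma^2)$.

\section{Investigating the High-Resolution Tradeoff}\label{sec:law}

\subsection{The Interface Problem}
It is convenient to record a soft decision $w$, taken from a compact set, next to the reconstruction $y$. A \emph{plan} is a measure $\pi$ on triples $(x,y,w)$ whose $x$- and $y$-marginals $\pi_x,\pi_y$ are locally finite. Write $u=(y,w)$, let $q$ be the $u$-marginal, and define
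\[
\sE_\sigma(\pi)=\int e(u)\,q(du),\qquad e(u)=\KL\big(\pi(\cdot|u)\,\big\|\,\mathcal N(y,\sigma^2I)\big).
\]
If $\pi$ is the law of $(X,U)$ with $X\sim p$ and $d(\pi)=\Ex|X-Y|^2<\infty$, expanding the logarithm gives
\begin{equation}\label{eq:id}
I(X;U)=R_L(n\sigma^2)+\sE_\sigma(\pi)+\frac{n\sigma^2-d(\pi)}{2\sigma^2}.
\end{equation}
So $\sE_\sigma$ measures excess rate. Seen at scale $\sigma$ from a typical boundary point, the density is constant and the boundary is flat. This leads to a problem on the line.

\begin{definition}[Interface problem]
An \emph{interface plan} is a plan on $\R\times\R\times[0,1]$ with $\pi_x=\Leb$. Let $\ell(x,w)$ equal $-\log w$ for $x>0$, $-\log(1-w)$ for $x<0$, and $0$ for $x=0$. Put
\[
\sE(\pi)=\sE_1(\pi),\qquad \sT(\pi)=\tfrac12\|\pi_y-\Leb\|,\qquad \sL(\pi)=\int\ell\,d\pi .
\]
For $a\in[0,\infty]$ and $c\in[0,\infty)$, define
\[
\Psi(a,c)=\inf\{\sE(\pi):\ \pi\text{ an interface plan},\ \sT(\pi)\le a,\ \sL(\pi)\le c\}.
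\]
\end{definition}

The \emph{Gaussian plan} $g$ has density $\varphi(x-y)$ and decision $w=\Phi(y)$. It has $\sE(g)=\sT(g)=0$ and
\[
\sL(g)=c_0:=\int_\R H_b(\Phi(y))\,dy\approx1.81 .
\]

\subsection{The Perimeter Law}
\begin{theorem}\label{thm:main}
For every source and label as in Section~\ref{sec:form}, every $a\in[0,\infty]$ and every $c\in[0,\infty)$,
\begin{equation}\label{eq:main}
\lim_{\sigma\to0}\frac{R(n\sigma^2,a\sigma,c\sigma)-R(n\sigma^2)}{\sigma}=
\begin{cases}
\Per(f)\,\Psi\Big(\dfrac a{\Per(f)},\dfrac c{\Per(f)}\Big)&\text{for }\Per(f)<\infty,\\[2mm]
\infty&\text{for }\Per(f)=\infty.
\end{cases}
\end{equation}
\end{theorem}
\begin{IEEEproof}
For the converse, we average a test channel over small cubes along the boundary and obtain an interface plan in the limit (Appendix~\ref{app:conv}). For achievability, we confine an optimal interface plan to a bounded window (Appendix~\ref{app:loc}) and insert it along the boundary (Appendix~\ref{app:ach}).
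\end{IEEEproof}

The function $\Psi$ does not depend on the source, the dimension, the number of classes or the shape of the boundary. For instance, preserving a label of finite perimeter exactly costs
\[
R(D,\infty,0)-R(D)=\Psi(\infty,0)\,\Per(f)\sqrt{D/n}+o(\sqrt D).
\]
The entropy $H(S)$, which is the IB rate for the same task, does not appear.

\section{The Role of Perception at the Decision Boundary}\label{sec:perc}

\begin{theorem}\label{thm:psi}
The infimum defining $\Psi$ is attained. The function $\Psi$ is finite, convex, lower semicontinuous, nonincreasing in each argument and $1$-Lipschitz in $c$. Moreover:
\begin{enumerate}
\item For every $a$, $\Psi(a,c)>0$ if and only if $c<c_0$.
\item $\Psi(0,c)>\Psi(\infty,c)$ for every $c<c_0$.
\item $0<\Psi(\infty,0)<0.79$ and $0.95<\Psi(0,0)<1.01$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The main point is part 2. Equality would force two Gaussian convolutions of functions on opposite half-lines to satisfy $m_+^\gamma+m_-^\gamma=1$ with $\gamma>1$. A Phragm\'en--Lindel\"of argument excludes this. See Appendix~\ref{app:psi}, which does not use Theorem~\ref{thm:main}.
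\end{IEEEproof}

By part 1, a classification budget is free at order $\sigma$ exactly when $C\ge c_0\Per(f)\sigma$. Below this threshold, perception and classification compete. Realism alone costs $O(\sigma^2)$ by \eqref{eq:slb}, but realism added to the classification constraint costs a positive multiple of $\sigma$. By part 3, it raises the cost of exact classification by more than $20\%$.

In \cite[Sec.~IV-B]{WWMZ}, a perception-classification tradeoff was exhibited numerically for Gaussian reconstructions with the distortion held at an exact value. Here it is proved over all reconstructions, under the usual inequality constraint.

\begin{remark}[Failure of the maximum rule]
The IB rate $R(\infty,\infty,C)$ is at most $\log K$, while $R(D)\to\infty$. Hence, for $C=c\sigma$ with $c<c_0\Per(f)$ and all small $\sigma$,
\[
R(D,\infty,C)>\max\{R(D),R(\infty,\infty,C)\}.
\]
The maximum rule found in the two models of \cite{WWMZ} thus fails for every source and label considered here.
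\end{remark}

\begin{remark}[Sending the label separately]
Keeping the Gaussian plan and appending the label gives $\sE=c_0\approx1.81$. By part 3, a joint design saves more than $40\%$ of this, even with perfect realism.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Several Labels}
\begin{corollary}\label{cor:add}
Let $f_1,\dots,f_m$ have finite perimeter, and let their boundaries $\Gamma_k$ meet pairwise in $\mathcal H^{n-1}$-null sets. For $P=a\in\{0,\infty\}$, preserving all the labels exactly costs $\sigma\Psi(a,0)\sum_k\Per(f_k)+o(\sigma)$ beyond $R(D)$.
\end{corollary}
\begin{IEEEproof}
The classes of $f=(f_1,\dots,f_m)$ are finite intersections of sets of locally finite perimeter, so they have locally finite perimeter. By Federer's theorem \cite{Maggi}, $\Gamma$ is, up to a null set, the set of points where no class has density one. Hence $\Gamma=\bigcup_k\Gamma_k$ up to a null set. Apply Theorem~\ref{thm:main} to $f$.
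\end{IEEEproof}
This contrasts with the scalar models of \cite{WWMZ}, where only the most demanding label counts.

\subsection{Gaussian and Gaussian Mixture Sources}
\begin{corollary}\label{cor:iso}
Let $X\sim\mathcal N(0,I_n)$, and fix $a$, $c$ and positive probabilities for $2\le K\le n+1$ classes. The limit \eqref{eq:main} is minimized by the Voronoi partition of $K$ equidistant points having these probabilities. For $K=2$ this is a pair of half-spaces.
\end{corollary}
\begin{IEEEproof}
The limit is nondecreasing in $\Per(f)$, because $\Psi$ is nonnegative and nonincreasing. These partitions minimize Gaussian perimeter at given class probabilities, by Gaussian isoperimetry \cite{Borell} for $K=2$ and by the theorem of Milman and Neeman \cite{MN} in general.
\end{IEEEproof}

\begin{example}
Take the mixture $0.7\,\mathcal N(-1,1)+0.3\,\mathcal N(1,1)$ used in \cite[Example~1]{WWMZ}, and let $S$ be the Bayes decision between its components. The threshold is $x_0=\frac12\log\frac73$, so $\Per(f)=p(x_0)\approx0.203$. For small $D$, preserving this decision costs less than $0.17\sqrt D$ nats without realism. With perfect realism it costs between $0.19\sqrt D$ and $0.21\sqrt D$ nats.
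\end{example}

\section{Discussions}\label{sec:disc}
\subsubsection{The universal function}
We characterize $\Psi$ by a convex program on the line, but we have no closed form for it. The exact values of $\Psi(0,0)$ and $\Psi(\infty,0)$ remain open.

\subsubsection{Noisy labels and large dimension}
Theorem~\ref{thm:main} assumes that the data determine the label. It also fixes $n$ and $f$ before $\sigma\to0$, and gives no uniform rate of convergence.

\subsubsection{Fixed classifiers}
The constraint on $H(S|\hat X)$ lets the classifier adapt to the reconstruction, and Lemma~\ref{lem:embed} uses this freedom. The converse also applies to the cross-entropy of any fixed classifier, since that is at least $H(S|\hat X)$. We do not claim achievability in that setting.

\section{Conclusions}\label{sec:conc}
At high resolution, the rate spent on classification is governed by the weighted area of the decision boundary and decays like the square root of the distortion. A single one-dimensional problem describes the whole tradeoff at this order. It shows that perception and classification compete whenever classification has a cost.

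\appendices

\section{Preliminaries}\label{app:pre}
For locally finite measures, put $\KL(\mu\|\nu)=\int(\rho\log\rho-\rho+1)\,d\nu$ if $\mu=\rho\nu$, and $\infty$ if $\mu\not\ll\nu$. This divergence is jointly homogeneous and subadditive, and it does not increase under a common push-forward. For Borel $k\ge0$,
\begin{equation}\label{eq:var}
\int k\,d\mu\le\KL(\mu\|\nu)+\int(e^k-1)\,d\nu .
\end{equation}
It is the supremum of $\int k\,d\mu-\int(e^k-1)\,d\nu$ over real continuous $k$ of compact support. Hence it is lower semicontinuous under vague convergence.

For a measure $q'$ on the $u$-space, write $\varphi_\sigma q'$ for $\varphi_\sigma(x-y)\,dx\,q'(du)$. The chain rule gives
\begin{equation}\label{eq:chain}
\KL(\pi\|\varphi_\sigma q')=\sE_\sigma(\pi)+\KL(q\|q').
\end{equation}
Thus $\sE_\sigma(\pi)=\KL(\pi\|\varphi_\sigma q)$, and any $q'$ gives an upper bound. It follows that $\sE_\sigma$ is homogeneous and subadditive, and does not increase when $w$ is replaced by a function of $u$.

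\begin{lemma}[From plans to reconstructions]\label{lem:embed}
Let $(X,U)$, $U=(Y,W)$, have $X\sim p$, $\Ex|X-Y|^2<D$ and $\frac12\|p_Y-p\|\le P$, where $Y$ has a density. Then
\[
R(D,P,C)\le I(X;U)+\big(H(S|U)-C\big)^+ .
\]
\end{lemma}
\begin{IEEEproof}
Let $U'$ consist of $U$ and the output of an independent erasure channel that reveals $S$ with probability $\theta$. Then $I(X;U')=I(X;U)+\theta H(S|U)$ and $H(S|U')=(1-\theta)H(S|U)$. If $C=0$, take $\theta=1$ and $V=S$. Otherwise take any $\theta$ with $H(S|U')<C$, and a finite quantization $V$ of $U'$ with $H(S|V)\le C$.

Partition $\R^n$ into cubes of diameter $\delta$. Since $Y$ has no atoms, each cube $Q$ splits into Borel sets $Q_v$ with $\Pr(Y\in Q_v)=\Pr(Y\in Q,V=v)$. Given $Y\in Q$ and $V=v$, draw $\hat X$ from the law of $Y$ conditioned on $Q_v$. Then $\hat X$ has the law of $Y$, determines $V$, and satisfies $|\hat X-Y|\le\delta$ and $I(X;\hat X)\le I(X;U')$. Take $\delta$ small, and then the infimum over $\theta$.
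\end{IEEEproof}

\begin{lemma}[Local moments]\label{lem:mom}
Suppose $\pi_x$ gives mass at most $b$ to every ball of radius $\sigma$, and let $V$ be a union of $m$ such balls. Then, with $B$ depending only on $n$,
\[
\int_{\{x\in V\text{ or }y\in V\}}\Big(1+\frac{|x-y|^2}{\sigma^2}\Big)d\pi\le B\big(mb+\sE_\sigma(\pi)\big).
\]
\end{lemma}
\begin{IEEEproof}
Rescale to $\sigma=1$, and note that $\int e^{|z|^2/4}\varphi(z)\,dz=2^{n/2}$. By \eqref{eq:var} with $\nu=\varphi q$,
\[
\int_{y\in V}|x-y|^2d\pi\le4\sE+4\cdot2^{n/2}\pi_y(V).
\]
Let $r^2=8\cdot2^{n/2}$. Pairs with $y\in V$ and $|x-y|\le r$ have mass at most $Bmb$. By Markov's inequality, the other pairs with $y\in V$ have mass at most $(\sE+\pi_y(V))/2$. So $\pi_y(V)\le B(mb+\sE)$, and the same holds for every translate of $V$. This settles the part $y\in V$. For $x\in V$, we have $\pi_x(V)\le mb$, and \eqref{eq:var} gives
\[
\tfrac14\int_{x\in V}|x-y|^2d\pi\le\sE+\int e^{|z|^2/4}\varphi(z)\,\pi_y(V-z)\,dz\le B(mb+\sE).
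\]
\end{IEEEproof}

\begin{lemma}[Compactness]\label{lem:comp}
Let $\pi_k$ be plans on $\R\times\R\times[0,1]$ with $\sup_k\sE(\pi_k)<\infty$. Suppose their $x$-marginals are uniformly bounded on unit intervals and converge vaguely to $\Leb$. Then a subsequence converges vaguely, together with its $u$-marginals, to an interface plan $\pi$ with $\sE(\pi)\le\liminf\sE(\pi_k)$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:mom}, for each bounded interval $I$ the restrictions of $\pi_k$ to $\{x\in I\}$ and to $\{y\in I\}$ are bounded and tight. So vague subsequential limits exist, and the $x$- and $u$-marginals converge to those of the limit. Then $\varphi q_k\to\varphi q$ vaguely, and lower semicontinuity of $\KL$ applies.
\end{IEEEproof}
Total variation norms are also vaguely lower semicontinuous. So is $\sL$, because $\ell$ is nonnegative and lower semicontinuous.

In the next lemma, $Q_j=z_j+\sigma O_j(-N,N)^n$ with $O_j$ orthogonal. We use the coordinates $x=z_j+\sigma O_j(\xi,x')$ and $y=z_j+\sigma O_j(\eta,y')$, where $\xi,\eta\in\R$.

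\begin{lemma}[Covering the boundary]\label{lem:cover}
Suppose the classes have locally finite perimeter, and fix $0<\Pi<\Per(f)$ and $N\ge1$. For small $\sigma$ there are finitely many disjoint cubes $Q_j$, with centers in a compact set independent of $N$ and $\sigma$, and labels $s_j^+\ne s_j^-$, such that the following hold as $\sigma\to0$.
\begin{enumerate}
\item Call $x\in Q_j$ \emph{mismatched} if $f(x)\ne s_j^{\operatorname{sgn}\xi}$. The mismatched set in $Q_j$ has volume $o(\sigma^n)$, uniformly in $j$.
\item $\Pi_\sigma:=\sum_jp(z_j)(2N\sigma)^{n-1}\ge\Pi$.
\item For fixed $0<N'\le N$, the sets $\{|\xi|<1,\,|x'|_\infty<N'\}\subset Q_j$ together carry at least $(1-o(1))(N'/N)^{n-1}\Pi_\sigma$ of the measure $p\,\mathcal H^{n-1}|_\Gamma$. In particular $\limsup\Pi_\sigma\le\Per(f)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use De Giorgi's structure theorem and its form for finite partitions \cite[Chs.~15, 29]{Maggi}. The perimeter measure of each class is at most $\mathcal H^{n-1}|_\Gamma$. At each $z\in\Gamma$, the blow-ups of the partition converge locally in $L^1$ to two complementary half-spaces, with normal $\nu(z)$. Up to a null set, $\Gamma$ is a countable union of compact subsets of $C^1$ hypersurfaces normal to $\nu$. For $n=1$, $\Gamma$ is locally finite and the lemma is immediate, so let $n\ge2$.

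Fix $\Pi'\in(\Pi,\Per(f))$ and a small $\delta>0$. By the theorems of Egorov and Lusin, there are finitely many disjoint compact sets $G\subset\Gamma$, of total weighted measure above $\Pi'$, with the following properties. On each $G$ the pair of classes is fixed, the blow-ups converge uniformly, and $p$ varies by a factor at most $1+\delta$. Also, $G$ lies in a $\delta$-Lipschitz graph over a hyperplane whose normal is within $\delta$ of $\nu$ on $G$.

Tile that hyperplane by cubes of side $2N\sigma(1+B\delta)$, and let $G'$ be the projection of $G$. By the Lebesgue density theorem, all but $o(1)$ of $G'$ lies in tiles whose center is within $\delta N\sigma$ of $G'$. For each such tile, choose $z_j\in G$ projecting that close to the center. Choose $O_j$ with first column $\nu(z_j)$, within $O(\delta)$ of the frame of the tiling. If $B=B(n)$ is large, $Q_j$ projects into its own tile. So the cubes are disjoint for small $\sigma$.

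Uniform convergence gives part 1. Counting tiles gives $\Pi_\sigma\ge(1-O(\delta))\Pi'-o(1)$, which is part 2 for small $\delta$. Part 3 follows from part 1 and the lower semicontinuity of perimeter under $L^1$ convergence, applied in the rescaled cubes.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}: Converse}\label{app:conv}
By \eqref{eq:slb}, we may replace $R(D)$ by $R_L(D)$. Suppose that along some sequence $\sigma\to0$ there are feasible reconstructions with $I(X;\hat X)\le R_L(D)+E\sigma$, where $E<\infty$. We show that $E$ is at least the right side of \eqref{eq:main}.

\underline{Step 1: the classes have locally finite perimeter.}
Take $U=(\hat X,S)$. Since $I(X;U)\le I(X;\hat X)+c\sigma$, \eqref{eq:id} gives $\sE_\sigma\le(E+c)\sigma$. Fix a class $A=A_s$, and let $F$ be the convolution of $\varphi_\sigma$ with the measure $\Pr(\hat X\in\cdot\,,S=s)$. Data processing and $\rho\log\rho-\rho+1\ge(\sqrt\rho-1)^2$ give
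\begin{equation}\label{eq:hell}
\int\big(\sqrt F-\sqrt p\,1_A\big)^2\le(E+c)\sigma .
\end{equation}

Consider first $\sigma=1$, write $\Ball_r=\Ball(0,r)$, and suppose $\frac12\le p\le2$ on $\Ball_3$. We claim that
\begin{equation}\label{eq:harn}
\min\{|\Ball_1\cap A|,|\Ball_1\setminus A|\}\le B\int_{\Ball_3}\big(\sqrt F-\sqrt p\,1_A\big)^2 .
\end{equation}
This is clear if the integral exceeds $1$, or if $F<\frac14$ on $\Ball_1$. Otherwise $\int_{\Ball_3}F\le B$, and $F(x_0)\ge\frac14$ for some $x_0\in\Ball_1$. The function $\psi=\log F+|x|^2/2$ is convex, so Jensen's inequality gives $\psi\le B$ on $\Ball_2$. For $x\in\Ball_1$, write $x_0=\frac13x+\frac23x''$ with $x''\in\Ball_2$. Then $\psi(x)\ge3\psi(x_0)-2\psi(x'')\ge-B$. So $F$ is bounded below on $\Ball_1$, which proves \eqref{eq:harn}.

Apply \eqref{eq:harn} at scale $\sigma$ around each point $z$ of a compact set $Z$, after dividing $F$ and $p$ by $p(z)$. Integrating over $z$ and using \eqref{eq:hell},
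\[
\int_Z\sigma^{-n}\min\{|\Ball(z,\sigma)\cap A|,|\Ball(z,\sigma)\setminus A|\}\,dz=O(\sigma).
\]
Mollify $1_A$ with a smooth kernel supported in $\Ball(0,\sigma)$. Its gradient at $z$ is at most $B/\sigma$ times this integrand. So the mollifications have uniformly bounded variation on $Z$, and $A$ has locally finite perimeter.

\underline{Step 2: averaging along the boundary.}
Now let $\pi$ be the law of $(X,\hat X,W)$, where $W$ is the posterior of $S$ given $\hat X$. By \eqref{eq:id}, $\sE_\sigma(\pi)\le E\sigma$. Also $\Ex[-\log W(S)]\le c\sigma$.

Fix $\Pi<\Per(f)$ and $N\ge8$, and take the cubes of Lemma~\ref{lem:cover}. Restrict $\pi$ to $\{y\in Q_j\}$ and push it forward by $(x,y,w)\mapsto(\xi,\eta,w(s_j^+))$. Sum over $j$, divide by $\sigma\Pi_\sigma$, and call the result $\bar\pi$. The cubes are disjoint, and $\mathcal N(y,\sigma^2I)$ is mapped to $\mathcal N(\eta,1)$. Hence
\begin{equation}\label{eq:avg}
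\sE(\bar\pi)\le E/\Pi,\qquad\tfrac12\|\bar\pi_y-\bar p\|\le a/\Pi,
\end{equation}
where $\bar p$ is obtained from $p(y)\,dy$ by the same operations. The density of $\bar p$ tends to $1$ uniformly on $(-N,N)$.

Call a pair \emph{long} if $|x-y|>N^{2/3}\sigma$. The union of the cubes is covered by $BN\sigma^{1-n}\Pi_\sigma$ balls of radius $\sigma$, with $B$ independent of $N$. By Lemma~\ref{lem:mom} and Markov's inequality, long pairs with $x$ or $y$ in a cube have mass at most $BN^{-1/3}\sigma\Pi_\sigma$. If $y\in Q_j$ and the pair is not long, then $|(\xi,x')|_\infty<N+N^{2/3}$. Since $\pi_x=p$, every interval $I$ satisfies
\[
\bar\pi_x(I)\le(1+o(1))(1+N^{-1/3})^{n-1}|I|+BN^{-1/3}.
\]

Let $\bar\pi'\le\bar\pi$ be the part coming from pairs with $x,y\in Q_j$ and $x$ not mismatched. If $|\xi|<N/2$, $|x'|_\infty<N-N^{2/3}$ and the pair is not long, then $y\in Q_j$. So for $I\subset(-N/2,N/2)$,
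\[
\bar\pi'_x(I)\ge(1-N^{-1/3})^{n-1}|I|-BN^{-1/3}-o(1).
\]
On this part $\ell(\xi,w(s_j^+))\le-\log w(f(x))$, since $w(s_j^-)\le1-w(s_j^+)$. Thus $\int\ell\,d\bar\pi'\le c/\Pi$.

\underline{Step 3: the limit.}
Let $N\to\infty$, choosing $\sigma=\sigma_N$ in the sequence so small that all $o(1)$ terms tend to zero. The $x$-marginals of both $\bar\pi$ and $\bar\pi'$ tend to $\Leb$, so $\bar\pi-\bar\pi'\to0$ vaguely. Lemma~\ref{lem:comp} and \eqref{eq:avg} give an interface plan with $\sE\le E/\Pi$, $\sT\le a/\Pi$ and $\sL\le c/\Pi$. Therefore
\[
E\ge\Pi\,\Psi(a/\Pi,c/\Pi).
\]
Let $\Pi\uparrow\Per(f)$. If $\Per(f)<\infty$, lower semicontinuity of $\Psi$ gives the converse. If $\Per(f)=\infty$, the right side is eventually at least $\Pi\,\Psi(\infty,c_0/2)$. This is unbounded by Theorem~\ref{thm:psi}, so no finite $E$ exists.

\section{Localization of Interface Plans}\label{app:loc}
\begin{lemma}\label{lem:loc}
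Let $\pi$ be an interface plan with $\sE(\pi),\sL(\pi)<\infty$, and let $\eps_0>0$. There are $L<\infty$ and an interface plan $\pi'$ that equals $g$ outside $[-L,L]^2\times[0,1]$, such that $\pi'_y$ has a density and
\[
\sE(\pi')\le\sE(\pi)+\eps_0,\qquad\sL(\pi')\le\sL(\pi)+\eps_0,\qquad\sT(\pi')\le\sT(\pi).
\]
\end{lemma}
\begin{IEEEproof}
Fix a small $\eps>0$.

\underline{Smoothing.}
Replace $w$ by $(1-\theta)w+\theta/2$, where $\theta=\eps e^{-|y|}$. By Lemma~\ref{lem:mom}, this raises $\sL$ by $O(\eps)$. Afterwards the loss is at most $\log(2/\eps)+|y|$, whatever the sign of $x$. Next, average the plan over the translations $(x,y)\mapsto(x+t,y+t)$, $|t|\le\delta$. This raises $\sL$ by at most $\int_{|x|\le\delta}(\log(2/\eps)+|y|)\,d\pi$, which is below $\eps$ for small $\delta$. Neither operation increases $\sE$ or $\sT$. We keep the name $\pi$ for the result.

By Lemma~\ref{lem:mom}, both marginals of $(1+(x-y)^2)\pi$ now have bounded densities. Since $\pi_y$ has bounded density, \eqref{eq:var} with $k=\frac14(1+(x-y)^2)$ on the set below also gives
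\begin{equation}\label{eq:cross}
\sup_t\int_{\{t\text{ between }x\text{ and }y\}}\big(1+(x-y)^2\big)\,d\pi<\infty .
\end{equation}
The same bounds hold for $g$. Below, $O(\cdot)$ refers to an integer $M\to\infty$.

\underline{The flux.}
Let $\Delta=\pi-g$, let $\tau$ be the density of $\pi_y-\Leb$, and put
\[
\Theta(t)=\Delta\{x<t<y\}-\Delta\{y<t<x\}.
\]
Then $\Theta$ is bounded and $\Theta'=-\tau$. Talagrand's inequality \cite{Tal} says that $\pi(\cdot|u)$ is within Wasserstein distance $\sqrt{2e(u)}$ of $\mathcal N(y,1)$. By the symmetry of $g$, \eqref{eq:cross} and Cauchy--Schwarz,
\[
\int_0^M\Theta=\int_{y\in[0,M]}(y-x)\,d\pi+O(1)=O(\sqrt M),
\]
and likewise on $[-M,0]$. If $\sT(\pi)<\infty$, then $\Theta$ has limits at $\pm\infty$, which must therefore be zero. If $\sT(\pi)=0$, then $\Theta\equiv0$.

\underline{Cutting off and repairing the marginals.}
Let $\chi_M(t)=(1-|t|/M)^+$ and $\chi(x,y)=\min\{\chi_M(x),\chi_M(y)\}$. For $t$ between $x$ and $y$, endpoints included, $|\chi(x,y)-\chi_M(t)|\le|x-y|/M$. So the $x$-marginal of $\chi\Delta$ has a density $\alpha=O(1/M)$, and its $y$-marginal has density $\chi_M\tau+O(1/M)$.

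Let $\Theta_\chi$ be the flux of $\chi\Delta$, so that $\Theta_\chi'$ is the first of these densities minus the second. Put $G=\Theta_\chi-\chi_M\Theta$. Then $G=O(1/M)$ by \eqref{eq:cross}, and $G'=O(1/M)$. Both $\alpha$ and $G$ vanish outside $[-M,M]$.

With $I_j=[j,j+1)$ for integers $j$, define
\[
\kappa(x,y)=\begin{cases}
\alpha(x)+\alpha(y)-G'(y)-\int_{I_j}\alpha-G(j)&\text{on }I_j\times I_j,\\
G(j)&\text{on }I_{j-1}\times I_j,\\
0&\text{elsewhere}.
\end{cases}
\]
Direct integration shows that $\kappa$ has $x$-marginal $\alpha$ and $y$-marginal $\alpha-G'$. It is $O(1/M)$ and is supported on a bounded subset of $\{|x-y|\le2\}$ of area $O(M)$. Give it the decision $w=\Phi(y)$, and set
\begin{align*}
\pi'&=g+(1-\eps)(\chi\Delta-\kappa)\\
&=(1-\eps)\chi\pi+(1-\eps)(1-\chi)g+\big[\eps g-(1-\eps)\kappa\big].
\end{align*}
For large $M$, the bracket lies between $0$ and $2\eps g$. So $\pi'$ is an interface plan that equals $g$ outside a bounded square.

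The density of $\pi'_y-\Leb$ is $-(1-\eps)(\chi_M\Theta)'=(1-\eps)(\chi_M\tau-\chi_M'\Theta)$. It vanishes if $\sT(\pi)=0$. If $0<\sT(\pi)<\infty$, then $\sT(\pi')\le(1-\eps)\sT(\pi)+o(1)$. In all cases $\sT(\pi')\le\sT(\pi)$ for large $M$. By dominated convergence, $\sL(\pi')\le\sL(\pi)+2\eps c_0+o(1)$.

\underline{The excess rate.}
We bound $\sE$ for each of the three summands. Comparing the bracket with $\eps g$ and using $\rho\log\rho-\rho+1\le(\rho-1)^2$, its cost is at most $\iint\kappa^2/(\eps\varphi(x-y))=O(1/M)$.

For $\chi\pi$, only $|y|<M$ contributes. Write $\mu=\pi(\cdot|u)$, $\nu=\mathcal N(y,1)$, $\rho=d\mu/d\nu$ and $b=\chi_M(y)+1/M$. Then
\begin{align*}
\KL(\chi\mu\|b\nu)&=\int\chi\,(\rho\log\rho-\rho+1)\,d\nu+\int\chi\,d(\mu-\nu)+\int\Big(\chi\log\frac\chi b-\chi+b\Big)d\mu\\
&\le e(u)+\frac{\sqrt{2e(u)}}M+\frac2{M^2b}\int\big(1+(x-y)^2\big)\,d\mu .
\end{align*}
Integrate against $q$, and use $\int_{-M}^Mdy/b=O(M\log M)$. By \eqref{eq:chain}, $\sE(\chi\pi)\le\sE(\pi)+O(M^{-1/2})$. The same computation with $b=1-\chi_M(y)+1/M$ gives $\sE((1-\chi)g)=o(1)$, since the part $|y|\ge M$ has zero cost. Subadditivity finishes the proof, on taking $\eps$ small and then $M$ large.
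\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}: Achievability}\label{app:ach}

\underline{Step 1: a background channel.}
We use posterior sampling, as in \cite{BM}. Let $V=X+\sigma Z/\sqrt2$ with $Z$ standard Gaussian, and let $Y$ be a conditionally independent copy of $X$ given $V$. Then $Y\sim p$. The law $\pi^0$ of $(X,Y)$ has density $\varphi_\sigma(x-y)\,r(x,y)$, where
\[
r(x,y)=p(x)p(y)\,\Ex\Big[1\big/p_V\big(\tfrac{x+y}2+\tfrac\sigma2Z\big)\Big].
\]
Compare the law of $(Y,V,X)$ with two independent Gaussian steps started from $p$. Data processing and de Bruijn's identity give
\begin{equation}\label{eq:bg}
\KL(\pi^0\|\varphi_\sigma p)\le h(V)-h(X)\le\sigma^2J(X)/4 .
\end{equation}
Also $d(\pi^0)=2\,\mathrm{mmse}(X|V)=n\sigma^2-\sigma^4J(V)/2$, with $J(V)\le J(X)$. Together with \eqref{eq:id}, this proves \eqref{eq:slb}.

By \eqref{eq:ass}, $|\log p(v)-\log p(y)|\le B(1+|y|+|v-y|)|v-y|$. Inserting this into the two Gaussian averages that define $r$ gives, for small $\sigma$,
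\begin{equation}\label{eq:ratio}
\Big|\log\frac{r(x,y)}{p(y)}\Big|\le B(1+|y|)(\sigma+|x-y|)\quad\text{if }|y|\le\sigma^{-1/2},\ |x-y|\le\sigma^{1/2}.
\end{equation}

\underline{Step 2: label uncertainty of the background.}
From now on $\Per=\Per(f)<\infty$ and $\mu=\mathcal H^{n-1}|_\Gamma$. We show that, uniformly over Borel sets $\Omega$,
\begin{equation}\label{eq:res}
\int_\Omega p(y)H(S|Y=y)\,dy\le B\sigma\int p(z)\int_\Omega\sigma^{-n}e^{-|y-z|/\sigma}\,dy\,\mu(dz)+o(\sigma),
\end{equation}
with $B$ depending only on $n$, $K$ and $p$. Since $\Ex|Y|^2<\infty$, the region $|y|>\sigma^{-1/2}$ contributes $o(\sigma)$.

For other $y$, let $A_s$ be a class of largest volume in $\Ball(y,\sigma)$. For integers $k\ge1$ put $v_k=\sigma^{-n}|\Ball(y,k\sigma)\setminus A_s|$, and let $\theta=\max\{\frac12,1-\frac1n\}$. The class $A_s$ fills at least a fraction $1/(Kk^n)$ of $\Ball(y,k\sigma)$. So the relative isoperimetric inequality \cite{Maggi} gives
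\[
v_k^\theta\le Bk^n\sigma^{1-n}\mu(\Ball(y,k\sigma)).
\]
For $n=1$ this holds because $v_k>0$ forces a boundary point in the ball.

By \eqref{eq:ratio},
\[
\Pr(S\ne s|Y=y)\le B\sum_{k\le\lceil\sigma^{-1/2}\rceil}e^{-(k-1)^2/2}v_k+t(y),
\]
where $t(y)=\Pr(|X-Y|>\sqrt\sigma\,|\,Y=y)$. Fano's inequality gives $H(S|Y=y)\le B\Pr(S\ne s|Y=y)^\theta$. Both $X-V$ and $Y-V$ are Gaussian, so $\Ex[t(Y)^\theta]\le(\Ex\,t(Y))^\theta=o(\sigma)$. Finally, $p(y)\le Bp(z)$ when $|z-y|\le2\sqrt\sigma$. Subadditivity of the power $\theta$ and summation over $k$ give \eqref{eq:res}.

\underline{Step 3: inserting the interface plan.}
Apply Lemma~\ref{lem:loc} to a minimizer for $\Psi(a/\Per,c/\Per)$, obtaining $\pi'$ and $L$. We may enlarge $L$ freely, and we take $L\ge2$. Fix $\Pi<\Per$, $\eps\in(0,\frac12)$ and $N\ge2L$, and take the cubes of Lemma~\ref{lem:cover}. Define the slabs $\Sigma_j=\{y\in Q_j:|\eta|\le L\}$ and the weights $\lambda_j=(1-\eps)p(z_j)$.

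On $Q_j\times\Sigma_j$, remove the density $\lambda_j\varphi_\sigma(x-y)$ from $\pi^0$. The \emph{remainder} is nonnegative for small $\sigma$, because $r/p(z_j)\to1$ there uniformly by \eqref{eq:ratio}. On the same set, add the \emph{insert}
\[
\lambda_j\sigma^n\,\pi'(d\xi,d\eta,dw)\,\varphi(x'-y')\,dx'\,dy' .
\]
Call the resulting plan $\pi$. The removed measure is this same expression with $g$ in place of $\pi'$. The difference $\pi'-g$ is supported in $[-L,L]^2\times[0,1]$ and has zero $x$-marginal. Hence
\begin{equation}\label{eq:marg}
\pi_x=p,\qquad\tfrac12\|\pi_y-p\|\le(1-\eps)\sigma\Pi_\sigma\sT(\pi'),\qquad d(\pi)=n\sigma^2+O(\sigma^3).
\end{equation}
The last estimate holds because the change has mass $O(\sigma)$ and involves only displacements $O(\sigma)$. Note that $\pi_y=p$ exactly when $a=0$.

Decisions are probability vectors on $\{1,\dots,K\}$. On insert $j$, give weights $(1-\eps)w$ to $s_j^+$ and $(1-\eps)(1-w)$ to $s_j^-$, and add $\eps/K$ to every class. On the remainder, use the uniform vector if $y$ is in a slab, and the background posterior of $S$ given $y$ otherwise.

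\underline{Step 4: the costs.}
Let $\omega$ denote any quantity that vanishes when $\sigma\to0$, then $N\to\infty$, then $\eps\to0$, with $\pi'$, $L$ and $\Pi$ fixed.

Compare insert $j$ with the measure obtained by replacing $\pi'$ by $\varphi q'$, where $q'$ is its $u$-marginal, and dropping the restriction $x\in Q_j$. The part $x\in Q_j$ contributes at most $\lambda_j\sigma^n(2N)^{n-1}\sE(\pi')$ to the divergence. The rest contributes the reference mass outside $Q_j$, which is a fraction $O(1/N)$ of its total. By \eqref{eq:chain} and Lemma~\ref{lem:cover}, the inserts together have $\sE_\sigma\le\sigma(\Per\,\sE(\pi')+\omega)$.

Compare the remainder with $\varphi_\sigma(x-y)\big(p(y)-\sum_j\lambda_j1_{\Sigma_j}(y)\big)$. There are three regions.
\begin{itemize}
\item For $y$ outside the slabs, the contribution is $O(\sigma^2)$ by \eqref{eq:bg}.
\item On the sets $Q_j\times\Sigma_j$, the likelihood ratio tends to $1$ uniformly and the mass is $O(\sigma)$. The contribution is $o(\sigma)$.
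\item For $y\in\Sigma_j$ and $x\notin Q_j$, the integrand exceeds that of \eqref{eq:bg} by at most $\varphi_\sigma r\log(2/\eps)$. Since $\pi^0_y=p$ and $r/p(y)\to1$ on $Q_j\times\Sigma_j$, these pairs have total mass at most $BL\Pi_\sigma\sigma/N+o(\sigma)$.
\end{itemize}
Subadditivity now gives
\begin{equation}\label{eq:E}
\sE_\sigma(\pi)\le\sigma\big(\Per\,\sE(\pi')+\omega\big).
\end{equation}

Next consider the loss $-\log w(f(x))$. The inserts have mass $O(\sigma)$, uniformly in $N$ and $\eps$. On them the loss is at most $\ell-\log(1-\eps)$, unless $x$ is mismatched. Mismatched points have mass $o(\sigma)$ and loss at most $\log(K/\eps)$. On the slabs, the remainder has mass $\omega\sigma$ and loss $\log K$.

Outside the slabs we use \eqref{eq:res}. A point $z\in Q_j$ with coordinates $|\xi|<1$ and $|z'|_\infty<N-L$ is at distance at least $(L-1)\sigma$ from that region, so its inner integral is at most $Be^{-L/2}$. By Lemma~\ref{lem:cover}, all other points of $\Gamma$ have weighted measure at most $\Per-\Pi+\omega$. Hence
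\begin{equation}\label{eq:L}
\Ex[-\log W(S)]\le\sigma\big(\Per\,\sL(\pi')+B(\Per-\Pi+e^{-L/2}\Per)+\omega\big).
\end{equation}

\underline{Step 5: meeting the constraints exactly.}
Carry out the construction at the two scales $\sigma_\pm=\sigma(1\pm\sigma^{3/4})$. The distortions are $d_\pm=D(1\pm2\sigma^{3/4}+O(\sigma))$. Since $R_L$ lies above its tangents, \eqref{eq:id} bounds the two rates by $R_L(d_\pm)+\sE_{\sigma_\pm}$.

Mix the two plans so that the distortion is $D(1-\sigma^2)$. The corresponding average of $R_L(d_\pm)$ is $R_L(D)+O(\sigma^{3/2})$. Mutual information and total variation are convex under mixing, and the loss is linear and bounds $H(S|U)$. Because of the factor $1-\eps$ in \eqref{eq:marg}, the total variation distance is at most $a\sigma$ for small $\sigma$.

Lemma~\ref{lem:embed}, \eqref{eq:E} and \eqref{eq:L} now give, after $N\to\infty$ and $\eps\to0$,
\[
\limsup_{\sigma\to0}\frac{R(D,a\sigma,c\sigma)-R_L(D)}\sigma\le\Per\,\Psi\Big(\frac a\Per,\frac c\Per\Big)+2\eps_0\Per+B\big(\Per-\Pi+e^{-L/2}\Per\big).
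\]
Let $L\to\infty$, $\Pi\uparrow\Per$ and $\eps_0\to0$. This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:psi}}\label{app:psi}

\underline{General properties.}
Convexity and monotonicity are immediate. Write $w_+=w$ and $w_-=1-w$. Given an interface plan $\pi$, let $\pi^+$ be obtained by replacing $w$ by $1\{x>0\}$. Then $\sL(\pi^+)=0$ and $\sT(\pi^+)=\sT(\pi)$.

To bound $\sE(\pi^+)$, adjoin the coordinate $\operatorname{sgn}x$ to $\pi$, and adjoin to $\varphi q$ a sign drawn with probabilities $w_\pm$. The divergence between the extended measures is $\sE(\pi)+\sL(\pi)$. By data processing and \eqref{eq:chain}, $\sE(\pi^+)\le\sE(\pi)+\sL(\pi)$. Taking $\pi=g$ shows that $\Psi\le c_0$. Mixing $\pi$ with $\pi^+$ shows that $\Psi$ is $1$-Lipschitz in $c$. Lemma~\ref{lem:comp} gives attainment and lower semicontinuity.

\underline{Part 1.}
The plan $g$ gives $\Psi=0$ for $c\ge c_0$. Conversely, suppose a minimizer has $\sE=0$. Then $\pi=\varphi q$, so $\varphi*\pi_y\equiv1$. The measure $\pi_y$ is tempered by Lemma~\ref{lem:mom}, and Fourier transformation gives $\pi_y=\Leb$. Therefore
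\[
\sL(\pi)=\int\big(-\Phi(y)\log w_+-\bar\Phi(y)\log w_-\big)\,dq\ge c_0 .
\]

\underline{Part 2.}
Suppose $\Psi(0,c)=\Psi(\infty,c)$ for some $c<c_0$, and let $\pi$ attain $\Psi(0,c)$. Then $\pi_y=\Leb$. The convex function $\Psi(\infty,\cdot)$ is positive at $c$ and zero at $c_0$. So its right derivative at $c$ is $-\beta$ with $\beta\in(0,1]$. It follows that $\pi$ minimizes $\sE+\beta\sL$ among \emph{all} interface plans.

Define
\[
F(x)=\int\varphi(x-y)\,w_{\operatorname{sgn}x}^\beta\,q(du),\qquad\Lambda_x(du)=\frac{\varphi(x-y)\,w_{\operatorname{sgn}x}^\beta\,q(du)}{F(x)} .
\]
Here $F\le1$ because $\pi_y=\Leb$, and $F>0$ because $\sL(\pi)<\infty$. For any interface plan $\tilde\pi$, \eqref{eq:chain} gives
\[
\sE(\tilde\pi)+\beta\sL(\tilde\pi)\le\KL(\tilde\pi\|\varphi q)+\beta\sL(\tilde\pi)=\int\big[\KL(\tilde\pi(\cdot|x)\|\Lambda_x)-\log F(x)\big]dx,
\]
with equality for $\tilde\pi=\pi$. In particular $\int-\log F<\infty$. The measure $dx\,\Lambda_x(du)$ thus has finite divergence from $\varphi q$, so its $y$-marginal is locally finite and it is an interface plan. Minimality forces $\pi=dx\,\Lambda_x(du)$.

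Minimality also forces $w=\pi(x>0|u)$ for $q$-almost every $u$. Otherwise, replacing $w$ by this posterior would lower $\sL$ without raising $\sE$. Hence, $q$-almost everywhere and with $0\cdot\infty=0$,
\begin{equation}\label{eq:kkt}
w_\pm=w_\pm^\beta\,m_\pm(y),\qquad m_\pm(y)=\int_{\pm x>0}\frac{\varphi(x-y)}{F(x)}\,dx .
\end{equation}

Neither $m_+$ nor $m_-$ can equal $1$ on a set of positive measure. Indeed, $e^{y^2/2}m_+(y)=\int_0^\infty e^{xy}\varphi(x)/F(x)\,dx$ is increasing, and is analytic to the left of any point where it is finite. So $m_+$ would equal $1$ on a left half-line and yet tend to $0$ at $-\infty$. The case of $m_-$ is symmetric.

Since $\pi_y=\Leb$, \eqref{eq:kkt} now rules out $\beta=1$, and it rules out $w\in\{0,1\}$ on a set of positive $q$-measure. Therefore $m_\pm(y)=w_\pm^{1-\beta}$, and
\[
m_+(y)^\gamma+m_-(y)^\gamma=1\quad\text{for almost every }y,\qquad\gamma=\frac1{1-\beta}>1 .
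\]
Thus $m_\pm$ are finite everywhere and extend to entire functions, and the identity holds on all of $\R$. Their definition gives $|m_\pm(y+iv)|\le e^{v^2/2}m_\pm(y)\le e^{v^2/2}$.

Put $G(\zeta)=e^{\zeta^2/2}(1-m_-(\zeta))$. Then $|G(y+iv)|\le2e^{y^2/2}$. For real $y<0$,
\[
0\le1-m_-(y)\le m_+(y)^\gamma\le\big(e^{-y^2/2}m_+(0)\big)^\gamma\le e^{-\gamma y^2/2}.
\]
So $\tilde G(z)=G(-\sqrt z)$ is holomorphic and of exponential type in the upper half-plane, and continuous on its closure. It is bounded on the real axis, and $|\tilde G(t)|\le e^{-(\gamma-1)t/2}$ for $t>0$.

By the Phragm\'en--Lindel\"of theorem, $e^{iBz}\tilde G(z)$ is bounded in the half-plane for some $B$. A bounded holomorphic function there that is not identically zero satisfies $\int\log|\cdot|\,dt/(1+t^2)>-\infty$ on the boundary \cite[Ch.~III]{Koosis}. Our integral is $-\infty$, so $G\equiv0$ and $m_-\equiv1$. This was excluded above, and part 2 follows.

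\underline{Part 3.}
If $\sL(\pi)=0$, then $\pi(\cdot|u)$ is supported on one of the two half-lines, so $e(u)\ge-\log\Phi(|y|)$. If also $\pi_y=\Leb$, then
\[
\sE(\pi)\ge2\int_0^\infty-\log\Phi(y)\,dy\ge2\sum_{k=1}^4\frac1k\int_0^\infty\bar\Phi(y)^k\,dy>0.95,
\]
since the four integrals are $0.39894$, $0.11685$, $0.04186$ and $0.01638$ to five decimals.

For the upper bounds, take the reflected plan, with density $\varphi(x-y)+\varphi(x+y)$ on $\{xy>0\}$ and decision $w=1\{y>0\}$. Both marginals are $\Leb$, and $\sL=0$. With $v=e^{-2xy}$,
\[
\sE=2\iint_{x,y>0}\varphi(x-y)(1+v)\log(1+v)\,dx\,dy .
\]
The substitution $t=(x-y)/(x+y)$ gives
\[
\iint_{x,y>0}\varphi(x-y)\,v^k\,dx\,dy=\frac{b_k}{\sqrt{2\pi}},\qquad b_k=\int_0^1\frac{dt}{k-(k-1)t^2}.
\]
Here $b_1,\dots,b_4$ are $1$, $0.62323$, $0.46794$ and $0.38017$ to five decimals. Since $(1+v)\log(1+v)\le v+v^2/2-v^3/6+v^4/12$ on $[0,1]$, we get $\Psi(0,0)\le\sE<1.0096$.

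Without the perception constraint, move each $y$ to the conditional mean of $x$. The move has length $2(\varphi(y)-|y|\bar\Phi(|y|))$ and lowers $e(u)$ by half its square. The total saving is
\[
4\int_0^\infty\big(\varphi(y)-y\bar\Phi(y)\big)^2dy=\frac{2(2-\sqrt2)}{3\sqrt\pi}>0.2203 .
\]
Hence $\Psi(\infty,0)<0.79$. Its positivity is part 1.

\end{document}
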